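# ONE RESCALING SUFFICES FOR THE MODULARITY TRAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private release of an orthogonal score typically passes the score through a bounded map. Anonymous (2026) showed that a locally Lipschitz map preserving every centered nuisance tangent must be affine. We prove this theorem at full strength by rescaling a centered two-point score. The resulting derivative is a positive multiple of the difference of two slopes, so the slopes agree. The auxiliary support point, separately designed tangent, and case distinction of the original proof all disappear. We also prove the one analytic fact needed from finite sums and compactness, so the argument requires no measure theory. The accompanying separation in testing validity follows from the iid central limit theorem, without triangular arrays or variance formulas.

## 1 INTRODUCTION

The mean of an orthogonal score is insensitive, to first order, to errors in its nuisance parameters (Chernozhukov et al., 2018). Noise addition for differential privacy calls for bounded summands (Dwork & Roth, 2014). One might hope for a single bounded map that can be applied to any orthogonal score without disturbing its orthogonality. The main theorem of Anonymous (2026, Theorem 1) says that, among locally Lipschitz maps, only the constants do this.

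The original proof compares the slopes of the map at two arbitrary points. Two points of the same sign cannot support a centered law. That proof therefore adds a third point of the opposite sign, solves for weights that restore centering, and chooses a tangent that vanishes at the added point. Symmetric pairs are treated separately.

It is enough to compare points on opposite sides of zero. Any such pair already supports a centered law, and a centered score can serve as its own tangent. Theorem 1 then follows from one identity. The remaining step, from equal slopes to an affine map, is a textbook fact (Lemma 2). We include a direct proof of it so that no work is left in a citation. Theorem 3 shortens the proof of the same paper's result on testing.

## 2 RELATED WORK

Theorems 1 and 3 are due to Anonymous (2026), and we keep their numbers. We know of no earlier proofs other than those in that paper. Its plan of showing that the slope is constant is retained here, as is its calculation of the clipped-product mean.

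Centered two-point laws are a classical tool. Every centered law is a mixture of centered laws with at most two atoms, and Pinelis (2009) gives an explicit decomposition. Stroock (2023) proves a related rigidity statement: a continuous function whose expectation depends only on the mean of the law is affine. The hypothesis here concerns derivatives of expectations, and applies only where the function is differentiable.

Lemma 2 is usually deduced from Lebesgue's differentiation theorem and the fundamental theorem of calculus for the Lebesgue integral. Elementary treatments include Zajíček (1992) and Hagood (2004) for the first and López Pouso (2012) for the second. Our proof of the lemma combines known devices. These are inscribed polygons together with interval covers, as in Austin (1965); the $L^2$ energy argument, discussed in this context by Tao (2007); and the classical splitting of a minimal interval cover into two disjoint families.

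## 3 PROBLEM FORMULATION

Let $b:\mathbb R\to\mathbb R$ be locally Lipschitz. A *score* $S$ and a *tangent* $H$ are real random variables, each taking finitely many values. Call $(S,H)$ *admissible* if $\mathbb ES=\mathbb EH=0$ and $b$ is differentiable at every value of $S$. For an admissible pair, differentiating a finite sum gives

$$
\partial_t\,\mathbb E\,b(S+tH)\big|_{t=0}=\mathbb E[H\,b'(S)]. \tag{1}
$$

We say that $b$ *preserves centered tangents* if (1) vanishes for every admissible pair. This is exactly the hypothesis of Anonymous (2026, Theorem 1). We write $u^+=\max(u,0)$ and $\mathrm{clip}_B(u)=\max\{-B,\min(u,B)\}$.

## 4 RESCALING AND THE MODULARITY TRAP

We first prove affinity, then discuss its analytic ingredient, and finally turn to testing.

### 4.1 A score as its own tangent

**Theorem 1 (Tangent preservation forces affinity).** *A locally Lipschitz map $b:\mathbb R\to\mathbb R$ that preserves centered tangents is affine. In particular, a bounded such map is constant.*

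The proof uses the following standard fact, which is proved in Appendix A.

**Lemma 2 (Zero slope forces constancy).** *Let $f$ be locally Lipschitz on an open interval. If $f'(x)=0$ at every point where the derivative exists, then $f$ is constant.*

The lemma also supplies a differentiability point of $b$ in every open interval. Otherwise it would apply vacuously and make $b$ constant, hence differentiable, on that interval.

*Proof of Theorem 1.* Let $x<0<y$ be differentiability points of $b$. Let $S$ be a mean-zero variable with values $x$ and $y$, and take $H=S$. The positive and negative parts of $S$ have the same mean $\mathbb ES^+>0$, so

$$
0=\mathbb E[S\,b'(S)]=\mathbb E[S^+]\,\{b'(y)-b'(x)\}. \tag{2}
$$

Thus every slope to the left of zero equals every slope to the right, and all have one value $c$. By Lemma 2, $b(u)-cu$ is constant on each open half-line. Continuity at zero gives $b(u)=b(0)+cu$, and boundedness forces $c=0$. □

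Only the rescaling paths $(1+t)S$ of two-point scores were used, so the theorem holds under this weaker hypothesis.

These paths occur naturally in residual-product scores. Conditional on the covariates, such a score has the null form $(Y-p)a$, where $Y\sim\mathrm{Bernoulli}(p)$ and $a$ is a fixed residual. With $a=y-x$ and $p=-x/a$, this is the variable $S$ above. An error $s$ in the residual center changes it to $(Y-p)(a-s)=(1-s/a)S$, which is a rescaling.

### 4.2 The analytic step

No proof of Theorem 1 can bypass Lemma 2, because the lemma is a special case of the theorem. Indeed, if $b'=0$ wherever it exists, then (1) vanishes for all admissible pairs, and the theorem makes $b$ affine with slope zero. For a function on an open interval, restrict to a compact subinterval and extend by constants.

The lemma does not, however, require the theory of almost-everywhere differentiation or the Lebesgue integral.

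*Proof sketch for Lemma 2.* By Pythagoras, the slopes of an inscribed polygon of nearly maximal energy approximate those of $f$ in mean square. Choose a sequence of such polygons with rapidly decreasing errors. Any point that is not a node either lies in an interval where some approximation is poor, or is a differentiability point of $f$. In the second case it lies in an interval where $f$ is nearly flat. Disjoint intervals of poor approximation have small total length, so summing over a minimal finite cover makes the increment of $f$ arbitrarily small. Appendix A supplies the complete proof. □

### 4.3 Testing validity from a fixed score

Let $Y\sim\mathrm{Bernoulli}(1/2)$ be independent of $Z$, where $P(Z=1)=2/3$ and $P(Z=-2)=1/3$. The clipped product and the prediction-bounded score of Anonymous (2026) are

$$
\psi^{t,s}_{\rm post}=\mathrm{clip}_{3/4}\{(Y-\tfrac12-t)(Z-s)\},\qquad
\psi^{t,s}_{\rm PB}=(Y-\tfrac12-t)\,\mathrm{clip}_{3/4}(Z-\tfrac58-s).
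$$

At $(t,s)=(0,0)$ both are symmetric and nonzero, so each has mean zero and a variance $v_j>0$. The variances are continuous in $(t,s)$. Along $t_m,s_m\to0$, a consistent variance estimate is therefore one that converges in probability to $v_j$.

**Theorem 3 (Separation of the two tests).** *Let $t_m,s_m\to0$ be deterministic, with $\sqrt m\,|t_m|\to\infty$ and $\sqrt m\,|t_ms_m|\to0$. For $m$ iid observations and $j\in\{\mathrm{post},\mathrm{PB}\}$, put*

$$
U_{m,j}=\frac{\sum_{i=1}^m\psi^{t_m,s_m}_{j,i}+W_m}{\sqrt{m\,\widehat v_{m,j}}},
\qquad W_m=o_P(\sqrt m),\qquad \widehat v_{m,j}\to_P v_j .
$$

*For $0<\alpha<1$, let $z$ be the standard normal quantile of order $1-\alpha/2$. Then $P\{|U_{m,\rm post}|>z\}\to1$ and $P\{|U_{m,\rm PB}|>z\}\to\alpha$.*

*Proof.* Let $\mu_{m,j}=\mathbb E\psi_j^{t_m,s_m}$. The difference $\psi_j^{t_m,s_m}-\psi_j^{0,0}$ has mean $\mu_{m,j}$. It tends to zero at each of the four values of $(Y,Z)$, so its variance tends to zero. Chebyshev's inequality gives

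$$
\sum_{i=1}^m\psi_{j,i}^{t_m,s_m}=\sum_{i=1}^m\psi_{j,i}^{0,0}+m\mu_{m,j}+o_P(\sqrt m).
$$

By the iid central limit theorem and Slutsky's lemma,

$$
U_{m,j}-\frac{\sqrt m\,\mu_{m,j}}{\sqrt{\widehat v_{m,j}}}\Rightarrow N(0,1). \tag{3}
$$

For the prediction-bounded score, $\mathbb E\,\mathrm{clip}_{3/4}(Z-\frac58)=\frac23\cdot\frac38-\frac13\cdot\frac34=0$. Clipping is 1-Lipschitz, so independence gives $|\mu_{m,\rm PB}|\le|t_ms_m|$. The shift in (3) tends to zero, and the rejection probability tends to $\alpha$.

For the other score, the unclipped product at $(t,s)=(0,0)$ is $\pm\frac12$ when $Z=1$ and $\pm1$ when $Z=-2$. For small $(t,s)$, the first pair of values remains unclipped. The second pair is clipped to $\pm\frac34$ and cancels in the mean. Hence $\mu_{m,\rm post}=-\frac23t_m(1-s_m)$ for large $m$. The absolute shift in (3) diverges in probability, and the rejection probability tends to one. □

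## 5 DISCUSSION

The original proof of Theorem 1 is already short once Lebesgue's theorems are granted. Granting the same theorems, the proof here consists of identity (2) and its immediate consequence. Without them, Appendix A is all that must be added. Table 1 lists the differences.

Table 1: Ingredients of the two proofs.

| | Anonymous (2026) | This paper |
|---|---|---|
| Test score | Up to three atoms, one of them auxiliary | Two atoms |
| Tangent | Values $1,-1,0$ assigned to the atoms | The score itself |
| Cases | $x+y=0$ and $x+y\ne0$ | One |
| Analytic input | Almost-everywhere differentiability; integration of the derivative | Lemma 2, proved from finite sums and compactness |
| Theorem 3 | Lindeberg's theorem; explicit variances | iid central limit theorem; Chebyshev's inequality |

Identity (2) also explains the obstruction. The positive and negative parts of a centered score balance, and rescaling keeps them balanced. After a map is applied, their first-order changes are weighted by the map's slopes on the two sides of zero. These changes cancel for every two-point score only if all the slopes agree.

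The finite-sample calibration, privacy accounting, and experiments of Anonymous (2026) are outside the scope of this paper.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## A PROOF OF LEMMA 2

Fix two distinct points of the domain. After an affine change of variable they are $0$ and $1$, and $f$ is $L$-Lipschitz on $[0,1]$ for some $L$. Given $\varepsilon>0$, we show that $|f(1)-f(0)|\le2(1+2L)\varepsilon$.

For a nondegenerate interval $J\subseteq[0,1]$, write $|J|$ for its length and $g[J]$ for the slope of the chord of a function $g$ between its endpoints. Put $\mathrm{osc}_Jf=\sup_Jf-\inf_Jf$.

### A.1 Approximating by polygons

For a finite partition $P$ of $[0,1]$ into intervals, define

$$
Q_P(g)=\sum_{J\in P}|J|\,g[J]^2,\qquad Q(g)=\sup_PQ_P(g).
$$

Then $Q(f)\le L^2$. By convexity of the square, refining $P$ does not decrease $Q_P(g)$.

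Let $p$ be the piecewise affine interpolant of $f$ at the nodes of $P$. On each cell of $P$, the slope of $p$ is constant and the total increment of $f-p$ is zero. The cross term in $Q_R(p+(f-p))$ therefore vanishes for every refinement $R$ of $P$, which gives

$$
Q_R(f)=Q_P(f)+Q_R(f-p).
$$

Every partition has a common refinement with $P$, so $Q(f-p)\le Q(f)-Q_P(f)$. Choosing partitions that nearly attain $Q(f)$, we obtain polygons $p_1,p_2,\dots$ with

$$
Q(f-p_k)\le\varepsilon\,8^{-k}. \tag{A.1}
$$

### A.2 Covering the interval

Consider three kinds of relatively open intervals $J\subseteq[0,1]$.

- The *nodal* intervals are a fixed sequence, of total length at most $\varepsilon$, covering the countably many nodes of the polygons $p_k$. These nodes include $0$ and $1$.
- An interval is *$k$-rough* if $|(f-p_k)[J]|>2^{-k}$, and *rough* if it is $k$-rough for some $k\ge1$.
- An interval is *flat* if $\mathrm{osc}_Jf\le\varepsilon|J|$.

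These intervals cover $[0,1]$. To see this, suppose that $x$ lies in no nodal or rough interval. Then $0<x<1$, and each $p_k$ is affine near $x$. Every open $J\subseteq[0,1]$ containing $x$ satisfies $|(f-p_k)[J]|\le2^{-k}$. Letting one endpoint of $J$ tend to $x$ gives

$$
\left|\frac{f(w)-f(x)}{w-x}-p_k'(x)\right|\le2^{-k}
$$

for all $w\ne x$ in a neighborhood of $x$ that depends on $k$. The upper and lower limits of the difference quotient thus differ by at most $2^{1-k}$ for every $k$. Hence $f'(x)$ exists, and it is zero by hypothesis. Every sufficiently short interval centered at $x$ is then flat.

### A.3 Summing over a minimal cover

By compactness, choose a finite subcover $J_1,\dots,J_n$ from which no interval can be removed. Each $J_i$ contains a point $x_i$ that lies in no other member. Number the intervals so that $x_1<\dots<x_n$. For $l\ge i+2$, the point $x_{i+1}$ separates $J_i$ from $J_l$. The odd-numbered intervals are therefore pairwise disjoint, and so are the even-numbered ones.

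Consider either family. Its flat intervals have total oscillation at most $\varepsilon$. Disjoint intervals can be completed to a partition, so by (A.1) its $k$-rough intervals have total length at most

$$
4^kQ(f-p_k)\le\varepsilon\,2^{-k}.
$$

Its rough and nodal intervals together thus have total length at most $2\varepsilon$, and total oscillation at most $2L\varepsilon$.

By the intermediate value theorem, the images $f(J_i)$ are intervals covering the segment between $f(0)$ and $f(1)$. Adding the two families gives

$$
|f(1)-f(0)|\le\sum_{i=1}^n\mathrm{osc}_{J_i}f\le2(1+2L)\varepsilon .
$$

Since $\varepsilon$ was arbitrary, $f(0)=f(1)$. □
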